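# A Private Probabilistic Factor of Two Approximation for Vertex Cover

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pitt's probabilistic algorithm produces a vertex cover whose expected weight is at most twice the optimum. We show that this guarantee can be kept, with no loss, under pure differential privacy with a constant parameter. The edges are private, the vertices and weights are public, and the output is an ordering of the vertices in which each edge is covered by its earlier endpoint. Polynomial time algorithms, using exact real arithmetic, achieve an expected factor of two with $\varepsilon=4.2$ on unweighted graphs and with $\varepsilon=37$ on weighted graphs. A simpler weighted algorithm achieves $1+2.55/\varepsilon$ for $\varepsilon\le1$ and $2+1/(e^{\varepsilon/2}-1)$ for $\varepsilon\ge1$.

## 1 Introduction

Pitt's algorithm [12] repeatedly takes an uncovered edge and places one endpoint in the cover, with probability inversely proportional to its weight. The expected weight of the result is at most twice the optimum. Since the algorithm already flips coins, one may ask whether coin flips can also conceal the edges of the graph without weakening this guarantee at all.

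The closest earlier work is that of Gupta, Ligett, McSherry, Roth and Talwar [6]. They observed that a useful cover cannot be published under differential privacy [4], and proposed publishing an ordering of the vertices instead. By mixing Pitt's rule with uniformly random choices, they obtained expected factors of $2+16/\varepsilon$ for unweighted graphs and $16+16/\varepsilon$ for weighted graphs. They also proved a lower bound of $\Omega(1/\varepsilon)$. Recently Kamath, Kumar and Manurangsi [8] obtained $1+\tilde O(1/\varepsilon)$ for unweighted graphs, in time exponential in the size of the cover. In polynomial time no constant below two is expected, even without privacy. Khot and Regev [9] proved this hardness under the Unique Games Conjecture, and a recent preprint [11] announces NP-hardness. To our knowledge the bounds of [6] are the best known for orderings computed in polynomial time. They exceed two for every finite $\varepsilon$.

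In this paper we reach the factor of two at a constant value of $\varepsilon$, independent of the graph and of its public weights. Section 3 does this for unweighted graphs with $\varepsilon=4.2$. Section 4 first gives a simple weighted algorithm which improves both bounds of [6] for every $\varepsilon$. It then reaches the factor of two for arbitrary weights with $\varepsilon=37$.

Our accounting extends Pitt's argument that an edge charges its two ends equally. We also use weight reduction as in Bar-Yehuda and Even [1], a variant of the Caro–Wei bound [3, 13], Edmonds' greedy rule for submodular functions [5], and random sets as in the multilinear extension of [2]. The observation that an edge stops affecting the process once an endpoint has been output comes from [6].

## 2 Definitions

Let $G=(V,E)$ be a simple undirected graph on $n$ vertices with positive weights $w(v)$. For $X\subseteq V$, let $w(X)$ be its total weight, and let $N(X)$ be the set of vertices having a neighbor in $X$. The least weight of a vertex cover is $OPT$. In an *unweighted* graph all weights equal 1.

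Our algorithms delete vertices one at a time and output the order of deletion. A vertex is *live* until it is deleted, and $d_v$ denotes the current number of live neighbors of $v$. A vertex joins the cover $S$ if $d_v\ge1$ when it is deleted. Thus the final set $S$ consists of the earlier endpoints of the edges.

An algorithm is *$\varepsilon$-private* if adding or removing one edge, with $V$ and $w$ fixed, changes the probability of each ordering by a factor of at most $e^\varepsilon$.

An algorithm is *balanced* if, on every input and for every independent set $A$,
$$\mathbb E\,w(S\cap A)\le w(N(A)).\tag{1}$$
Taking $A$ to be the complement of an optimal cover shows that a balanced algorithm has $\mathbb E\,w(S)\le 2\,OPT$.

Running times count each real arithmetic operation, logarithm, exponential and uniform sample from $[0,1]$ as one step.

## 3 Unweighted Vertex Cover Algorithm

If the edges are examined at independent exponential times, Pitt's unweighted algorithm deletes each live vertex $v$ at rate $d_v$. An obvious first step toward privacy is to use the rate $\max(1,d_v)$, so that isolated vertices are also deleted. This is not enough. If the only edges are $uv$ and $vx$, then $u,v,x$ are the last three vertices with probability $\Theta(n^{-4})$. Without the edge $vx$, the probability is $\Theta(n^{-3})$.

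We can limit the evidence about an edge by stopping at a constant time $\tau$ and ordering the remaining vertices at random. But this loses the factor of two. Consider a star with $m$ leaves, and put $\rho=(1+e^{-2\tau})/2$. The expected cost up to time $\tau$ is $2(1-\rho^m)$, and the remaining leaves add $\frac12me^{-2\tau}\rho^{m-1}$. The total exceeds two for large $m$.

The remedy is to set money aside for the end. Each vertex receives a *budget* $b_v(t)$, which takes the place of its weight. Put $\sigma=49/50$. In a *timed run*, each $b_v$ is an affine function of time, chosen independently of the edges, with $0<b_v\le w(v)$ and slope $b_v'\in[-\sigma,0]$. Each live vertex is deleted at rate
$$h_v(t)=\frac{\max(1,d_v)+b_v'}{b_v(t)}.\tag{2}$$

For use in Section 4, we allow weights in $[1,\kappa]$, where $\kappa$ is 1 or 2. Let $\tau=\ln2$ if $\kappa=1$, and $\tau=2.35$ if $\kappa=2$.

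**Algorithm PU**

1. Perform a timed run of length $\kappa/(2\sigma)$ with $b_v(t)=w(v)(1-\sigma t/\kappa)$.
2. Perform a timed run of length $\tau$ with $b_v=w(v)/2$.
3. Delete the remaining vertices in uniformly random order.

**Theorem 1** *Algorithm PU runs in polynomial time and is balanced, so $\mathbb E\,w(S)\le2\,OPT$. It is $4.2$-private on unweighted graphs ($\kappa=1$), and $12.3$-private for weights in $[1,2]$ ($\kappa=2$).*

The time of the next deletion can be sampled by inverting the integrals of the rates (2), so the running time is polynomial.

**Privacy.** Consider any timed run on graphs $G$ and $G'=G+uv$. Its *record* lists the deleted vertices $x$ and their deletion times $t_x$. The density of a record is
$$\prod_{x\text{ deleted}}h_x(t_x)\cdot\exp\Big(-\int\sum_{x\text{ live}}h_x(t)\,dt\Big),$$
where rates are evaluated just before each deletion.

For a fixed record, the rates in the two graphs differ only at $u$ and $v$, and only while both are live. The extra edge raises the rate of an endpoint $x$ by at most $1/b_x$, and by a factor of at most $(2-\sigma)/(1-\sigma)=51$. Hence
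$$\exp\Big(-\int\Big(\frac1{b_u}+\frac1{b_v}\Big)dt\Big)\le\frac{\text{density under }G'}{\text{density under }G}\le51.\tag{3}$$
The integral is over the time during which both endpoints are live. Only the first deletion of an endpoint affects the product, so (3) also holds for several timed runs together, with the integrals added.

For algorithm PU the integral is at most $2(\kappa\ln2/\sigma+2\tau)$. This is less than 4.2 for $\kappa=1$ and less than 12.3 for $\kappa=2$. Since $\ln51<4$ and step 3 ignores the edges, privacy follows.

**Balance.** Fix an independent set $A$, and let $C=N(A)$ in the original graph. During any timed run define
$$\Phi=w(S\cap A)+\sum_{\substack{a\in A\text{ live}\\ d_a\ge1}}\big(w(a)-b_a\big)+\sum_{c\in C\text{ live}}b_c.\tag{4}$$
A live $a\in A$ with $d_a\ge1$ increases $\Phi$ at expected rate $h_ab_a-b_a'=d_a$. A live $c\in C$ decreases it at expected rate $h_cb_c-b_c'\ge d_c$. A vertex of $A$ becoming isolated can only decrease it further. Every edge at $A$ has its other end in $C$, so *the expectation of $\Phi$ does not increase during a timed run*. Initially $\Phi=w(C)$.

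We now show that step 2 saves enough to pay for step 3. Measure time from the start of step 2, and put
$$\varphi(x)=\prod_{j=1}^{\kappa}\frac{j}{x+j}.$$
This function is decreasing and convex on $[0,\infty)$. It satisfies $\varphi(0)=1$, and $\varphi(d-1)-\varphi(d)=\kappa\varphi(d)/d$ for $d\ge1$.

For live $v\in A\cup C$, let $\delta_v$ be its degree in the bipartite graph of live edges between $A$ and $C$. Thus $\delta_a=d_a$ for $a\in A$. Define
$$\Psi=w(S\cap A)+\frac12\sum_{v\in A\cup C\text{ live}}w(v)\big(1-\varphi(\delta_v)\big).$$

We claim that $\mathbb E\Psi$ does not increase during step 2. A non-isolated $a\in A$ is deleted at rate exactly $2\delta_a/w(a)$. A vertex $c\in C$ is deleted at rate at least $2\delta_c/w(c)$, and its deletion cannot increase $\Psi$. Other deletions leave $\Psi$ unchanged. We may therefore bound the expected rate of change using the rates $2\delta_v/w(v)$.

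The resulting bound is a sum over the edges $uv$ of the bipartite graph. The term for $uv$ is
$$\varphi(\delta_u)+\varphi(\delta_v)-\frac{\kappa w(v)}{w(u)}\frac{\delta_u}{\delta_v}\varphi(\delta_v)-\frac{\kappa w(u)}{w(v)}\frac{\delta_v}{\delta_u}\varphi(\delta_u).$$
Since the weights lie in $[1,\kappa]$, this is at most
$$(\delta_u-\delta_v)\Big(\frac{\varphi(\delta_u)}{\delta_u}-\frac{\varphi(\delta_v)}{\delta_v}\Big)\le0,$$
which proves the claim.

Summing over the live non-isolated vertices $a\in A$ at time $t$, let
$$F(t)=\mathbb E\sum_a w(a),\qquad W(t)=\mathbb E\sum_a w(a)\varphi(d_a).$$
Comparison with (4) gives $\mathbb E\Psi(t)\le\mathbb E\Phi(t)-W(t)/2$. In step 3, a vertex $a$ joins $S$ with probability $d_a/(d_a+1)\le1-\varphi(d_a)$. So for every $t\in[0,\tau]$ the final cover satisfies
$$\mathbb E\,w(S\cap A)\le\mathbb E\Psi(\tau)+\tfrac12F(\tau)\le w(C)+\tfrac12\big(F(\tau)-W(t)\big).\tag{5}$$

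It remains to find one time $t$ with $W(t)\ge F(\tau)$. Suppose there is none. Then $F(\tau)>0$, and since $F$ is nonincreasing we may define
$$z(t)=\frac{F(\tau)}{F(t)}\in(0,1],\qquad K(t)=\frac{\mathbb E\sum_a w(a)d_a}{F(t)}\ge1.$$
Jensen's inequality gives $W\ge F\varphi(K)$, so $K>\varphi^{-1}(z)$ throughout. Deletions from $A$ give
$$F'\le-2\,\mathbb E\sum_a d_a\le-\frac2\kappa KF.$$
Therefore $z'\ge(2/\kappa)\,z\max(1,\varphi^{-1}(z))$. Integrating, and using $z(0)>0$,
$$\frac{2\tau}{\kappa}<\int_0^1\frac{dz}{z\max(1,\varphi^{-1}(z))}=\ln(\kappa+1)+\sum_{j=1}^{\kappa}\int_1^\infty\frac{dx}{x(x+j)}.$$
The right side is $2\ln2$ for $\kappa=1$, and $\ln2+\frac32\ln3<2.35$ for $\kappa=2$. Both contradict the choice of $\tau$. Thus (5) implies (1). □

## 4 Weighted Vertex Cover Algorithm

For arbitrary weights, Pitt's rule corresponds to the rates $d_v/w(v)$, so heavy vertices need more time than light ones. The simplest approach is to give each vertex its own deadline. Given $\varepsilon>0$, let $k=\max(1,1/\varepsilon)$.

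**Algorithm PD**

1. Delete each live vertex $v$ at rate $\max(k,d_v)/w(v)$.
2. If $v$ is still live at time $t_v=\varepsilon w(v)/2$, delete it then, breaking ties in a fixed order.

**Theorem 2** *For all weighted graphs and all $\varepsilon>0$, algorithm PD is $\varepsilon$-private and runs in time $O((n+|E|)\log n)$. Its expected approximation factor is at most $1+2.55/\varepsilon$ for $\varepsilon\le1$, and at most $2+1/(e^{\varepsilon/2}-1)$ for $\varepsilon\ge1$.*

A priority queue of tentative deletion times, updated whenever a degree changes, gives the running time. An extra edge raises the rate of an endpoint $v$ by at most $1/w(v)$, for a time of at most $t_v$, and by a factor of at most $1+1/k$. As in (3), the ratio of densities lies between $e^{-\varepsilon}$ and $1+1/k\le e^\varepsilon$.

Let $y_v$ be the expected integral of $d_v$ over the lifetime of $v$. The expected integral of its deletion rate is at most 1, so $y_v\le w(v)$. For independent $A$ it follows that
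$$\sum_{a\in A}y_a\le\sum_{c\in N(A)}y_c\le w(N(A)).$$

Let $p_v$ be the probability that $v$ joins $S$ by rule 1. Since $\max(k,d)\le kd$ for $d\ge1$, we have $w(v)p_v\le ky_v$. Let $r_v(t)$ be the probability that $v$ is live and non-isolated just before time $t$. Then $r_v(t)\ge r_v(t_v)e^{k(t_v-t)/w(v)}$ for $0<t\le t_v$, and so
$$p_v\ge\int_0^{t_v}\frac{k\,r_v(t)}{w(v)}\,dt\ge r_v(t_v)\big(e^{k\varepsilon/2}-1\big).$$
Hence $\Pr[v\in S]\le p_v+r_v(t_v)\le p_v/(1-e^{-k\varepsilon/2})$. Taking $A$ to be the complement of an optimal cover gives the factor $1+k/(1-e^{-k\varepsilon/2})$, which implies both bounds. □

To remove the last error term we would like to apply algorithm PU to each weight class in turn, lightest first. The difficulty is a star with a heavy center and light leaves. Any leaves remaining at the end of their turn join the cover, and nothing has been charged to the center in return. We therefore flip an additional biased coin for each heavy vertex before disposing of the light ones.

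The bias should reflect only the weight for which the light vertices cannot pay among themselves. Given disjoint sets $L$ and $H$ of light and heavy vertices, define
$$s(X)=w(X)-w(N(X)\cap L)\qquad(X\subseteq L),$$
$$\mu(T)=\max\{s(X):X\subseteq L,\ N(X)\cap T=\emptyset\}\qquad(T\subseteq H).$$
We think of $\mu(T)$ as the surplus left when the heavy vertices in $T$ have absorbed all that they can.

A deleted heavy vertex will still absorb part of the surplus offered to it. Otherwise the surplus caused by one edge could bias a long sequence of coins, and the edge would be revealed. Put $R=64n^5$.

**Algorithm PW**

For each integer $i$ such that some weight lies in $[2^i,2^{i+1})$, in increasing order, perform the following stage. Within the stage, measure weights in units of $2^i$. A live vertex is *light* if its weight is in $[1,2)$, and *heavy* otherwise.

1. Perform a timed run of length $1/\sigma$, with $b_v=w(v)$ for light vertices and $b_v(t)=w(v)-\sigma t$ for heavy vertices. Let $L$ and $H$ be the light and heavy vertices that remain. These sets define $\mu$ for the rest of the stage.
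2. Set $T_1,\dots,T_R\leftarrow\emptyset$. For each $v\in H$, in a fixed order, put $b_v=w(v)-1$ and
$$\ell_v=\frac1R\sum_{j=1}^R\big(\mu(T_j)-\mu(T_j\cup\{v\})\big),\qquad\theta_v=\frac{b_v}{b_v+\ell_v},\qquad q_v=\frac{\ell_v+1}{\ell_v+1+\theta_vb_v}.$$
With probability $q_v$, delete $v$ and add it to each $T_j$ independently with probability $\theta_v$. Otherwise keep $v$ live and add it to every $T_j$.
3. Delete the vertices of $L$ in the order produced by algorithm PU, with $\kappa=2$, on the induced graph $G[L]$.

The coin in step 2 is Pitt's coin for an edge whose ends weigh $\theta_vb_v$ and $\ell_v+1$. The sets $T_j$ are never published.

**Theorem 3** *For all weighted graphs, algorithm PW runs in polynomial time, is $37$-private, and is balanced. In particular, $\mathbb E\,w(S)\le2\,OPT$.*

Each value $\mu(T)$ requires one minimum cut. Join a source to each $x\in L\setminus N(T)$ with capacity $w(x)$. Join $x$ to a copy of each of its neighbors in $L$ with infinite capacity, and join the copy of each $y\in L$ to a sink with capacity $w(y)$. The minimum cut has value $w(L\setminus N(T))-\mu(T)$. There are at most $n$ stages, so the running time is polynomial.

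The function $s$ is supermodular, meaning that $s(X\cup Y)+s(X\cap Y)\ge s(X)+s(Y)$. The function $\mu$ is nonincreasing and takes values in $[0,2n]$. It is also supermodular: if $X$ is admissible for $T$ and $Y$ for $T'$, then $X\cup Y$ is admissible for $T\cap T'$ and $X\cap Y$ for $T\cup T'$. Consequently $\mu(T)-\mu(T\cup\{v\})$ is nonincreasing in $T$.

For $T\subseteq H$ and $v\in T$, let $T_{<v}$ be the members of $T$ preceding $v$, and put
$$m_T(v)=\mu(T_{<v})-\mu(T_{<v}\cup\{v\}).$$
Put $m_T(v)=0$ for $v\notin T$. Using the final sets $T_j$, define the *load* of $v$ by $\lambda(v)=\frac1R\sum_jm_{T_j}(v)\ge0$. We extend $m_T$ and $\lambda$ to sets by summation.

Condition on the history before the coin for $v$. Its load is $\ell_v$ if it is kept, and has expectation $\theta_v\ell_v$ if it is deleted. Using $\theta_vb_v=b_v-\theta_v\ell_v$, the definition of $q_v$ rearranges to
$$(1-q_v)\ell_v+q_v\theta_v\ell_v=q_vw(v)-1.$$
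Let $D$ be the set deleted in step 2. Given the outcome of step 1, we obtain
$$\mathbb E\lambda(v)=w(v)\Pr[v\in D]-1\qquad(v\in H).\tag{6}$$

**Balance.** Fix an independent set $A$, and let $C=N(A)$ in the original graph. Between stages, evaluate (4) with $b_v=w(v)$. Then $\Phi$ starts at $w(C)$ and finishes at $w(S\cap A)$. Step 1 is a timed run, so it does not increase $\mathbb E\Phi$.

Condition on the outcome of step 1, and write $A_L=A\cap L$ and $C_L=C\cap L$. By (6), the change in $\Phi$ over the rest of the stage includes an expected contribution of at most $\mathbb E\lambda(a)$ from each $a\in A\cap H$. (An isolated $a$ contributes zero.) Each $c\in C\cap H$ contributes exactly $-\mathbb E\lambda(c)$. The expected change is therefore at most
$$\mathbb E\big[w(S\cap A_L)-w(C_L)+\lambda(A)-\lambda(C)\big].\tag{7}$$

We claim that for every $T\subseteq H$ there is a set $X\subseteq A_L$, with no neighbor in $T$, such that
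$$w(A_L)-s(X)+m_T(A)\le w(C_L)+m_T(C).\tag{8}$$

Suppose this is so. Condition on all of step 2, and apply the claim to $T=T_j$. Every surviving heavy vertex belongs to $T_j$, so a vertex of $X$ can join $S$ only through an edge of $G[L]$. By Theorem 1, the conditional expectation of $w(S\cap A_L)$ is at most
$$w(A_L\setminus X)+w(N(X)\cap L)=w(A_L)-s(X).$$
Averaging (8) over $j$ now shows that (7) is at most zero, which gives (1).

To prove (8), let $Z$ attain $\mu(T)$ and let $M$ attain $\mu(\emptyset)$. We may take $M$ independent. Indeed, the light neighbors of $M\setminus N(M)$ lie in $N(M)\setminus M$, so $s(M\setminus N(M))\ge s(M)$. Put
$$M'=N(M)\cap L,\qquad X=A\cap M\cap Z,\qquad Y=(A_L\setminus M')\cup(M\setminus C).$$
Since $X\subseteq Z$, it has no neighbor in $T$.

Supermodularity of $\mu$ gives $m_T(B)\le\mu(\emptyset)-\mu(B)$ for every $B\subseteq T$, with equality for $B=T$. The set $Y$ is disjoint from $C$, so it has no neighbor in $A$. Hence
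$$m_T(A)\le\mu(\emptyset)-\mu(T\cap A)\le s(M)-s(Y).$$
The set $(A\cap M)\cup Z$ has no neighbor in $T\setminus C$. Hence
$$m_T(C)\ge\mu(T\setminus C)-\mu(T)\ge s\big((A\cap M)\cup Z\big)-s(Z)\ge s(A\cap M)-s(X).$$

The light neighbors of $A\cap M$ lie in $C\cap M'$, and those of $Y$ lie in $Y'=(C_L\setminus M)\cup(M'\setminus A)$. Since $A\cap C=M\cap M'=\emptyset$, the indicator functions satisfy
$$\mathbf 1_{A\cap M}-\mathbf 1_{C\cap M'}+\mathbf 1_Y-\mathbf 1_{Y'}=\mathbf 1_{A_L}-\mathbf 1_{C_L}+\mathbf 1_M-\mathbf 1_{M'}.$$
It follows that $s(A\cap M)+s(Y)\ge w(A_L)-w(C_L)+s(M)$. Together with the bounds on $m_T(A)$ and $m_T(C)$, this proves (8).

**Privacy.** Let $G$ and $G'$ differ in one edge, whose lighter endpoint belongs to stage $i$. We compare the densities of the whole record, consisting of the records of step 1, the sets $D$, and the orderings of step 3.

In step 1 of stage $i$, each endpoint has budget at least 1. In stage $i-r$, for $r\ge1$, it has budget at least $2^r-1\ge2^{r-1}$. After stage $i$ the edge has no effect. Thus the integral in (3), over all executions of step 1, is at most $6/\sigma<6.2$.

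Steps 2 and 3 depend on the edge only in stage $i$, and only if both endpoints are in $L\cup H$. Step 3 contributes at most 12.3 to the logarithm of the ratio, by Theorem 1. Since $6.2+12.3+18.4<37$, it remains to show that, for fixed $L$, $H$ and $D$,
$$\Pr\nolimits_G[D]\le e^{18.4}\Pr\nolimits_{G'}[D].\tag{9}$$

Let $P$ be the set of light endpoints of the edge, so $w(P)\le4$. Define $\mu^\circ$ like $\mu$, but maximizing only over $X\subseteq L\setminus P$. This function is nonincreasing and supermodular, and is the same for $G$ and $G'$. For either graph,
$$\mu(\emptyset)-\mu^\circ(\emptyset)\le4,\qquad\mu(T)-\mu(T')\ge\mu^\circ(T)-\mu^\circ(T')\quad(T\subseteq T').\tag{10}$$
The first inequality follows from $s(X\setminus P)\ge s(X)-w(P)$. For the second, take sets attaining $\mu(T')$ and $\mu^\circ(T)$. Their union is admissible for $\mu(T)$ and their intersection for $\mu^\circ(T')$, so supermodularity of $s$ applies.

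Implement the additions to $T_j$ with independent uniform variables $U_{v,j}$, adding a deleted vertex $v$ when $U_{v,j}\le\theta_v$. Once $D$ and $U$ are fixed, all quantities in step 2 are determined, and
$$\Pr\nolimits_G[D]=\mathbb E_U\,p_G(U),\qquad p_G(U)=\prod_{v\in D}q_v\prod_{v\in H\setminus D}(1-q_v).$$
We compare the computations for $G$ and $G'$ with a third one, which uses $\mu^\circ$ and the same $D$ and $U$. Its quantities are marked by $\circ$.

For either graph, $T_j\subseteq T_j^\circ$ throughout. Indeed, if the inclusions hold before $v$, then (10) and supermodularity give $\ell_v\ge\ell_v^\circ$. Thus $\theta_v\le\theta_v^\circ$, and the inclusions persist. At the end $\mu(T_j)\ge\mu^\circ(T_j^\circ)$, so telescoping and (10) give
$$\lambda(H)-\lambda^\circ(H)\le4.\tag{11}$$

Let $g_v(\ell)=b_v\ell/(b_v+\ell)$, an increasing function with $g_v(\ell_v)=\theta_v\ell_v$. In each of the three computations, the difference
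$$\lambda(H)-\sum_{v\in H\setminus D}\ell_v-\sum_{v\in D}g_v(\ell_v)$$
is a sum of at most $nR$ martingale differences, one for each $U_{v,j}$ with $v\in D$. Given the past, each lies in an interval of length at most $2n/R$.

The Azuma–Hoeffding inequality [7] says that a sum of $r$ martingale differences, each conditionally confined to an interval of length $c$, exceeds $t$ in absolute value with probability at most $2e^{-2t^2/(rc^2)}$. So, except with probability $6e^{-8n^2}$, all three differences are at most $1/2$ in absolute value. Call such a choice of $U$ *good*. For good $U$ and either graph, (11) gives
$$\sum_{v\in H\setminus D}(\ell_v-\ell_v^\circ)+\sum_{v\in D}\big(g_v(\ell_v)-g_v(\ell_v^\circ)\big)\le5,\tag{12}$$
and every term is nonnegative.

Now drop the subscript $v$ and regard $q$ as a function of $\ell$. The odds are $\omega=q/(1-q)=(\ell+1)(\ell+b)/b^2$. Since $b\ge1$, we have $0\le\omega'/\omega\le2/(\ell+1)$. Also $\ell+\theta b\ge b$, and with $x=\ell/b$,
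$$1+\omega\ge1+x+x^2\ge\tfrac34(1+x)^2=\frac{3}{4g'(\ell)}.$$
Therefore
$$0\le-\frac{d}{d\ell}\ln(1-q)\le\frac{2}{\ell+1+\theta b}\le1,\qquad0\le\frac{d}{d\ell}\ln q\le\frac{2}{1+\omega}\le\frac83g'(\ell).\tag{13}$$

For good $U$, (12) and (13) place both $\ln(p_G/p^\circ)$ and $\ln(p_{G'}/p^\circ)$ in $[-5,40/3]$. Hence $p_G(U)\le e^{55/3}p_{G'}(U)$.

For arbitrary $U$ and $U'$, every $\ell_v$ lies in $[0,2n]$ and $g'\le1$, so (13) gives $p_G(U)\le e^{16n^2/3}p_{G'}(U')$. Averaging over $U'$ gives $p_G(U)\le e^{16n^2/3}\Pr_{G'}[D]$. Combining the two cases,
$$\Pr\nolimits_G[D]\le\big(e^{55/3}+6e^{-8n^2+16n^2/3}\big)\Pr\nolimits_{G'}[D]\le e^{18.4}\Pr\nolimits_{G'}[D].$$
This proves (9), and with it Theorem 3. □

## 5 Remarks and Conclusion

Pitt's expected factor of two survives pure edge privacy at a constant value of $\varepsilon$, for arbitrary public weights. The guarantee of Theorems 1 and 3 even holds against the linear programming relaxation. By Nemhauser and Trotter [10], the relaxation has an optimal solution with values in $\{0,\frac12,1\}$. The vertices of value 0 form an independent set $A$ whose neighbors all have value 1. By (1), $\mathbb E\,w(S)\le w(V\setminus A)+w(N(A))$, which is at most twice the value of the relaxation.

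The privacy parameter cannot be made arbitrarily small. Fix an ordering of seven unweighted vertices, and consider the seven spanning stars on them. Their values of $|S|-1$ are $0,1,2,3,4,5,5$. Each star differs from the empty graph in six edges. Thus every $\varepsilon$-private algorithm for orderings has $\mathbb E|S|\ge1+\frac{20}7e^{-6\varepsilon}$ on one of these stars, and a factor of two requires $\varepsilon>0.17$.

The threshold for a factor of two in polynomial time therefore lies between 0.17 and 4.2 for unweighted graphs, and between 0.17 and 37 for weighted graphs. We have not optimized these constants, and we do not know whether the two thresholds differ.

Algorithm PW is far slower than Pitt's algorithm, and in practice one would use algorithm PD, whose factor is already below 2.09 at $\varepsilon=5$. It remains open whether a factor of exactly two can be obtained for arbitrary weights in nearly linear time with constant $\varepsilon$.
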